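\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\pr{\mathsf{P}}
\def\ep{\mathsf{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\FDR{\mathrm{FDR}}
\def\FDP{\mathrm{FDP}}
\def\hk{\hat{\kappa}}
\def\hl{\hat{\lambda}}

\begin{document}

\title{Phase Transitions of the Cross-Validated Regularized Bootstrap in Large Scale $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shao (2014) calibrated the Benjamini--Hochberg method for $m$ Student's $t$-tests by bootstrapping truncated data. With a deterministic truncation level, their theorem covers dimensions up to $\log m=o(n^{1/2})$. For practical use they chose the level by cross-validation, and asked whether the theorem survives this choice. We show that it does not, and we locate the breakdown. We assume independent coordinates with bounded sixth moments and regular densities, a diverging number of strong signals, $m\geq n^{5}$ and $\log m=o(n^{1/2})$. If the skewnesses are bounded by $K$, the worst-case false discovery rate (FDR) jumps from at most the nominal level $\alpha$ to one at
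$\log m\sim\frac12(3/K)^{2/3}n^{1/3}(\log n)^{2/3}$.
This is only a logarithmic factor beyond the limit of the normal calibration, and the ordinary bootstrap is accurate on our example. A second transition occurs for symmetric noise with tail index $\nu>6$, polynomial $m$, and $m_{1}$ sparse signals of order $\sqrt{\log m/n}$. As $m/m_{1}$ passes $n^{3\nu/2-2+o(1)}$, the limiting FDR drops from $\alpha$ to zero and the power from one to zero. The original conclusion does hold for identically distributed sub-Gaussian noise with sparse bounded signals. A different data-driven level restores it under the original assumptions.
\end{abstract}

\section{Introduction}

Gene selection and similar screening problems lead to a large number of one-sample $t$-tests. We observe $n$ independent copies $(X_{k1},\ldots,X_{km})$, $1\leq k\leq n$, of a vector with coordinates $X_{i}=\mu_{i}+\sigma_{i}Y_{i}$, where $\ep Y_{i}=0$ and $\ep Y_{i}^{2}=1$. The hypothesis $\mu_{i}=0$ is tested with
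\[
T_{i}=\sqrt{n}\,\bar{X}_{i}/\hat{s}_{ni},
\]
where $\bar X_{i}$ and $\hat s_{ni}^{2}$ are the sample mean and variance. Put $\cH_{0}=\{i:\mu_{i}=0\}$, $m_{0}=|\cH_{0}|$ and $m_{1}=m-m_{0}$. Given estimated $p$-values, the method of Benjamini and Hochberg (1995), or B-H method, finds the largest $R$ such that at least $R$ of them are at most $\alpha R/m$, and rejects those $R$ hypotheses. If $V$ rejections fall in $\cH_{0}$, then $\FDP=V/(R\vee1)$ and $\FDR=\ep\,\FDP$. The level $0<\alpha<1$ is fixed.

How large $m$ may be depends on how the $p$-values are estimated. Fan, Hall and Yao (2007) studied this for the family-wise error rate, and Delaigle, Hall and Jin (2011) for higher criticism. For the FDR, Liu and Shao (2014) showed that the normal calibration has a phase transition at $\log m\asymp n^{1/3}$, caused by the skewnesses $\kappa_{i}=\ep Y_{i}^{3}$. They showed that for sparse signals the bootstrap reaches $\log m=o(n^{1/2})$ under sub-Gaussian tails. They also introduced a regularized bootstrap, which resamples $X_{ki}I\{|X_{ki}|\leq\lambda_{ni}\}$. By their Theorem 3.1, it reaches the same range under six moments if $\lambda_{ni}$ is deterministic and of order $(n/\log m)^{1/6}$. (We use the numbering of the arXiv version.) Chang, Shao and Zhou (2016) extended the method to two samples, and Zou, Ren, Guo and Li (2020) proposed an alternative based on sample splitting.

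The version that Liu and Shao propose for practice takes $\lambda_{ni}=|\bar X_{i}|+\hat s_{ni}\hl$, with $\hl$ chosen by cross-validating the estimated skewnesses. At the end of their Section 3 they ask whether Theorem 3.1 remains true for this rule. We know of no later analysis of it.

We show that the answer is negative, for two separate reasons. The results below hold under the moment, density and growth conditions (C) of Section 2.1.

First, cross-validation weights all coordinates equally, whereas the false discoveries come from the most skewed ones. A small skewed minority can therefore be truncated at a level tuned to the majority. When $|\kappa_{i}|\leq K$, this produces a sharp transition at
\begin{equation}\label{boundary}
\frac{K(2\log m)^{3/2}}{3\sqrt n}=\log n-2\log\log n+O(1).
\end{equation}
Below it the FDR is asymptotically at most $\alpha$. Above it we construct sub-Gaussian examples with $\FDR\to1$.

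Second, one very large observation inflates $\hat s_{ni}$ and lets another escape truncation. Under polynomial tails this breaks the method already in polynomial dimension. For symmetric noise with tail index $\nu>6$ and signals of order $\sqrt{\log m/n}$, the critical value of $m/m_{1}$ is $n^{3\nu/2-2+o(1)}$. Beyond it, with probability tending to one, nothing is rejected.

Some of the mechanisms are familiar from other settings. Tuning for squared error can leave too much bias for inference; see Hall (1992). The masking of one outlier by another goes back to Pearson and Chandra Sekar (1936). Wood (2000) studied the breakdown of bootstrap tail approximations under heavy tails. An outlier left out of a resample still shifts its centering, and this is used in arXiv:2612.33613 to give counterexamples for maxima of self-normalized sums. Our contribution is the analysis of the cross-validated level and the two sharp boundaries.

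Section 2 defines the procedure and states the two phase transitions. Section 3 gives a data-driven level for which Theorem 3.1 of Liu and Shao does hold. Section 4 contains the proofs.

\section{Main results}

\subsection{The cross-validated rule}

Consider a sample with mean $\bar x$ and standard deviation $s$. To \emph{truncate it at $\lambda$} is to replace by zero every entry whose absolute value exceeds $|\bar x|+s\lambda$. Split the $n$ observations into halves $j=0,1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\hk_{ij}(\lambda)$ be the sample skewness of half $j$ of coordinate $i$ after truncation at $\lambda$. Let $\hk_{i}(\lambda)$ be the same quantity for the full sample. As in Liu and Shao (2014), the divisor in $s^{2}$ is the sample size for a half and $n-1$ for the full sample. The skewness and the $t$ statistic of a constant sample are taken to be zero.

The rule takes $\hl$ to be any measurable minimizer over $0<\lambda<\infty$ of the step function
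\[
\mathrm{CV}(\lambda)=\frac1m\sum_{i=1}^{m}\sum_{j=0}^{1}\big(\hk_{ij}(\lambda)-\hk_{i,1-j}(\infty)\big)^{2}.
\]
Nothing is truncated when $\lambda\geq\sqrt n$, so $\lambda=\infty$ is in effect a candidate.

Each full sample is then truncated at $\hl$ and centered. From it we draw $N\geq1$ resamples of size $n$, independently across coordinates, and compute their $t$ statistics $T^{*}_{li}$. The $p$-values are $\hat G(|T_{i}|)$, where
\[
\hat G(t)=\frac{1}{Nm}\sum_{l=1}^{N}\sum_{i=1}^{m}I\{|T^{*}_{li}|\geq t\}.
\]
The subscript CV refers to the B-H method with these $p$-values. All results hold for every sequence $N\geq1$.

Let $\cP(b)$ be the class of laws with mean zero, variance one, sixth moment at most $b$, and a density $f$ such that
\[
f(y)\leq b(1+|y|)^{-4}\ \text{ for all }y,\qquad f(y)\geq1/b\ \text{ for }|y|\leq1/b.
\]
For large $b$ it contains the standardized normal, exponential and $t_{7}$ laws. The laws and means below may depend on $n$, and limits are taken as $n\to\infty$.

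\begin{itemize}
\item[{\bf (C).}] The coordinates are independent, every $Y_{i}$ has its law in $\cP(b)$, and $m_{1}\leq\gamma m$, for fixed $b$ and $\gamma<1$. Moreover $m\geq n^{5}$, $\log m=o(n^{1/2})$, and
\begin{equation}\label{signal}
d_{m}:=\mathrm{Card}\big\{i:|\mu_{i}|/\sigma_{i}\geq4\sqrt{\log m/n}\big\}\to\infty.
\end{equation}
\end{itemize}
Condition (\ref{signal}) is the signal condition of Liu and Shao. We call the noise \emph{sub-Gaussian} if $\max_{i}\ep e^{cY_{i}^{2}}=O(1)$ for some fixed $c>0$.

\subsection{Robustness and phase transition}

Set
\[
\tau_{m}=\frac{(2\log m)^{3/2}}{3\sqrt n},\qquad
D_{m}=\tau_{m}^{2}\,\frac{\max_{i\in\cH_{0}}\cosh(\kappa_{i}\tau_{m})}{m_{0}^{-1}\sum_{i\in\cH_{0}}\cosh(\kappa_{i}\tau_{m})}.
\]
The fraction measures how unevenly the null coordinates contribute to the extreme tail.

\begin{theorem}\label{th1}
Assume (C).
\begin{itemize}
\item[(i).] If $D_{m}=o(n)$, then $\FDP_{CV}\leq\alpha+o_{\pr}(1)$, and so $\limsup\FDR_{CV}\leq\alpha$.
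\item[(ii).] Suppose the $Y_{i}$ are identically distributed and sub-Gaussian, $\max_{i}|\mu_{i}|/\sigma_{i}=O(1)$, and $m_{1}\leq m^{\eta}$ for some $\eta<1$. Then $\FDP_{CV}\to\alpha$ in probability.
\end{itemize}
\end{theorem}

Since $\tau_{m}=o(n^{1/4})$, part (i) covers the whole range in (C) when the null skewnesses are equal. If we only know that $|\kappa_{i}|\leq K$, it applies when $\tau_{m}^{2}e^{K\tau_{m}}=o(n)$. The next theorem shows that this requirement is sharp.

\begin{theorem}\label{th2}
For each $K>0$ there is $b(K)$ with the following property. Suppose $m\geq n^{5}$, $\log m=o(n^{1/2})$ and
\[
\tau_{m}^{2}e^{K\tau_{m}}/n\to\infty.
\]
Then there is a model satisfying (C) with $b=b(K)$, sub-Gaussian noise, $\sigma_{i}=1$, $|\kappa_{i}|\leq K$ and $m_{1}=n$, for which
\[
\FDR_{CV}\to1.
\]
The noise is $N(0,1)$ on all but $o(m)$ coordinates, and the others share one bounded law. If $e^{K\tau_{m}}/n\to\infty$, that law can be chosen not to depend on $n$.
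\end{theorem}

\begin{corollary}\label{co1}
Fix $K>0$ and $b\geq b(K)$, and consider the models that satisfy (C) and $\max_{i}|\kappa_{i}|\leq K$.
\begin{itemize}
\item[(i).] If $K\tau_{m}-\log n+2\log\log n\to-\infty$, then $\limsup\FDR_{CV}\leq\alpha$ for all of them.
\item[(ii).] If $K\tau_{m}-\log n+2\log\log n\to+\infty$, then $\FDR_{CV}\to1$ for one of them.
\end{itemize}
\end{corollary}

This is the boundary (\ref{boundary}). In the worst case, then, the cross-validated bootstrap extends the range of $\log m$ for the normal calibration by a factor of order $(\log n)^{2/3}$ and no more. The example satisfies the assumptions of Theorems 2.2 and 3.1 of Liu and Shao. On the same data, both the ordinary bootstrap and the deterministically truncated bootstrap have $\FDR\to\alpha$.

\medskip
\noindent{\bf Remark.} The failure is not caused by the randomness of the split. The proofs use only that $\hl$ minimizes $\ep\,\mathrm{CV}(\lambda)$ up to $o_{\pr}(1/n)$. An oracle that minimizes this expected loss fails in the same way.

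\subsection{Phase transition under heavy tails}

The regularized bootstrap was designed for heavy tails. Suppose now that all $Y_{i}$ have one fixed symmetric law with
\begin{equation}\label{tail}
\pr(x<|Y|\leq2x)\asymp x^{-\nu}\quad\text{as }x\to\infty,\qquad\text{for some }\nu>6.
\end{equation}
The standardized $t_{\nu}$ law is an example. By the power we mean $(R-V)/m_{1}$.

\begin{theorem}\label{th3}
Assume (C) and this noise model. In (i) and (ii), assume also that $\log m=O(\log n)$, that $\log(m/m_{1})/\log n\to\xi>2$, and that
$4\sqrt{\log m/n}\leq|\mu_{i}|/\sigma_{i}\leq C\sqrt{\log m/n}$ for all $i\notin\cH_{0}$ and some constant $C$.
\begin{itemize}
\item[(i).] If $\xi<3\nu/2-2$, then $\FDP_{CV}\to\alpha$ and the power tends to one, in probability.
\item[(ii).] If $\xi>3\nu/2-2$, then $\pr(R=0)\to1$.
\item[(iii).] For any $m$ allowed by (C), if $m/m_{1}\geq n^{4\nu}$ and $\max_{i}|\mu_{i}|/\sigma_{i}=O(1)$, then $\pr(R=0)\to1$.
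\end{itemize}
Parts (i) and (ii) hold for the ordinary bootstrap with $\nu/2-1$ in place of $3\nu/2-2$.
\end{theorem}

Thus the cross-validated truncation roughly triples the exponent of the ordinary bootstrap, but the admissible ratio $m/m_{1}$ stays polynomial in $n$. In part (iii), even signals with $|T_{i}|\asymp\sqrt n$ are missed.

These results are asymptotic and do not conflict with the simulations of Liu and Shao, which use identically distributed noise and $m/m_{1}\leq20$.

\section{A data-driven level that works}

Both failures disappear if the level has the order prescribed by Liu and Shao and the scale is estimated robustly. We use the median of means (Nemirovsky and Yudin, 1983). Form $\lfloor\sqrt n\rfloor$ disjoint blocks of $\lfloor\sqrt n\rfloor$ observations. Let $\tilde s_{i}^{2}$ be a median of the block averages of $X_{ki}^{2}$, and put
\[
\tilde\lambda_{ni}=\tilde s_{i}\,(n/\log m)^{1/6}.
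\]
Like the cross-validated level, it is equivariant under rescaling of each coordinate.

\begin{proposition}\label{pr1}
Suppose the coordinates are independent, $\max_{i}\ep X_{i}^{6}=O(1)$, $\min_{i}\sigma_{i}\geq c>0$, $m_{1}\leq\gamma m$ for some $\gamma<1$, and (\ref{signal}) holds. Suppose either that $\log m=o(n^{1/3})$, or that $\log m=o(n^{1/2})$ and $m_{1}\leq m^{\eta}$ for some $\eta<1$. Then the bootstrap based on $X_{ki}I\{|X_{ki}|\leq\tilde\lambda_{ni}\}$ satisfies $\FDR/(\alpha m_{0}/m)\to1$.
\end{proposition}

\section{Proof of Main Results}

Write $L=\log m$, $G(t)=2-2\Phi(t)$ and $\tau(t)=t^{3}/(3\sqrt n)$. ``With high probability'' (w.h.p.) means with probability tending to one. The positive constants $c,C$ do not depend on $n$ or $i$. Until Section 4.4 we assume (C). The procedure is invariant under rescaling of each coordinate, so we take $\sigma_{i}=1$.

We use two known results for the $t$ statistic $T$ of $n$ i.i.d.\ centered variables. If the skewness is $\kappa$ and the kurtosis is at most a fixed constant, then
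\begin{equation}\label{md}
\pr(|T|\geq t)=G(t)\cosh(\kappa\tau(t))(1+o(1)),
\end{equation}
uniformly in the law and in $0\leq t\leq2\sqrt L=o(n^{1/4})$. See Wang (2005, 2011) and equation (9) of Liu and Shao (2014). If instead the standardized third absolute moment is at most $Cn^{1/2-\delta}$ with $\delta>0$, then Jing, Shao and Wang (2003) give
\begin{equation}\label{md2}
\pr(|T|\geq t)=G(t)(1+o(1)),
\end{equation}
uniformly in the law and in $0\leq t\leq C\sqrt{\log n}$. In all our applications a constant sample has probability $O(e^{-cn})$, so the convention for it has no effect on (\ref{md}) or (\ref{md2}).

Let $\pr^{*}$ denote probability given the data, and define
\[
Z(t)=\sum_{i\in\cH_{0}}I\{|T_{i}|\geq t\},\qquad M(t)=\ep Z(t),\qquad M^{*}(t)=\sum_{i=1}^{m}\pr^{*}(|T^{*}_{1i}|\geq t).
\]
The function $M$ is continuous. By (\ref{md}), $M(t)\leq2m\exp(-t^{2}/2+C\tau_{m})$ for $t\leq2\sqrt L$. Since $\tau_{m}/L\to0$ and $\tau_{m}^{2}/L\to0$, it follows that
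\begin{equation}\label{range}
M(2\sqrt L)\to0,\qquad\text{and}\qquad M(t)\geq1\ \Longrightarrow\ \tau(t)\leq\min(2\tau_{m},\tau_{m}+1)
\end{equation}
for large $n$. The first lemma is a variant of the reduction used by Liu and Shao.

\begin{lemma}\label{le1}
(i). Suppose that for every $\varepsilon>0$, $M^{*}(t)\geq(1-o_{\pr}(1))M(t)$ uniformly on $\{t:M(t)\geq\varepsilon d_{m}\}$. Then $\FDP\leq\alpha+o_{\pr}(1)$.

(ii). Suppose that $m_{1}=o(m)$ and $M^{*}/M\to1$ in probability, uniformly on each of these sets. Then $\FDP\to\alpha$ in probability, and all but $o_{\pr}(d_{m})$ of the signals in (\ref{signal}) are rejected.
\end{lemma}

\begin{proof}
Fix small $\varepsilon,\omega>0$. Form a grid from $t=0$ and the largest solutions of $M(t)=\varepsilon d_{m}(1+\omega)^{j}$, $j\geq0$, when they exist. The sum of $1/M(t)$ over the grid tends to zero. The variance of $Z(t)$ is at most $M(t)$. Given the data, $m\hat G(t)$ has mean $M^{*}(t)$ and variance at most $M^{*}(t)$. Apply Chebyshev's inequality on the grid and monotonicity between grid points, and let $\omega\to0$. Uniformly on $\{M\geq\varepsilon d_{m}\}$, this gives
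\[
Z=(1+o_{\pr}(1))M,\qquad m\hat G\geq(1-o_{\pr}(1))M.
\]
In case (ii) it also gives $m\hat G=(1+o_{\pr}(1))M$.

Each signal in (\ref{signal}) has $|T_{i}|\geq(4\sqrt L-\sqrt n|\bar Y_{i}|)/\hat s_{ni}$. So all but $o_{\pr}(d_{m})$ of them have $|T_{i}|\geq3\sqrt L$. By (\ref{range}), w.h.p.\ every null has $|T_{i}|<2\sqrt L$. Hence w.h.p.\ $V>0$ implies $R\geq d_{m}/2$.

If $V>0$, let $\hat t$ be the smallest $|T_{i}|$ among the rejected nulls. Then $V=Z(\hat t)$ and $m\hat G(\hat t)\leq\alpha R$. If $M(\hat t)\geq\varepsilon d_{m}$, we get $V\leq(1+o_{\pr}(1))\alpha R$. Otherwise $V\leq2\varepsilon d_{m}\leq4\varepsilon R$ w.h.p. This proves (i).

For (ii), take $t_{1}$ with $M(t_{1})=\alpha d_{m}/4$. Then $t_{1}\leq2\sqrt L$ and $m\hat G(t_{1})\leq\alpha d_{m}/2$ w.h.p. So $R\geq d_{m}/2$ and every $i$ with $|T_{i}|\geq3\sqrt L$ is rejected. Now take $t$ with $M(t)=(1-\varepsilon)\alpha R$. W.h.p.\ $m\hat G(t)\leq\alpha R$, and therefore $V\geq Z(t)\geq(1-2\varepsilon)\alpha R$.
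\end{proof}

We next study truncation at levels $\lambda\geq a$, for a fixed $a>0$. Put $2a'=\min(a/4,1/b)$. Call a full or half sample \emph{spread} if $s\geq1/2$ and each of $[a',2a']$ and $[-2a',-a']$ contains at least $a'n/(6b)$ of its noise values. This fails with probability $O(e^{-cn})$. For the counts, use Hoeffding's inequality. For $s$, use Hoeffding's inequality for the $U$-statistic with kernel $\min\{(y-y')^{2}/2,C\}$, with $C$ large. So w.h.p.\ all samples are spread.

In a spread sample with $\min(|\mu_{i}|,|\bar Y|)\leq a/4$, the observations just counted survive truncation at every $\lambda\geq a$. Hence
\begin{equation}\label{var}
\text{the truncated sample has variance at least $c$, for all }\lambda\geq a.
\end{equation}
Let $\kappa_{i}(\lambda)$ be the skewness of $Y_{i}I\{|Y_{i}|\leq\lambda\}$.

\begin{lemma}\label{le2}
Fix $a>0$.

(i). Let $i\in\cH_{0}$, and let $\hk$ be any of $\hk_{i0},\hk_{i1},\hk_{i}$. Then
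\[
\ep\sup_{a\leq\lambda\leq\infty}|\hk(\lambda)-\kappa_{i}(\lambda)|^{2}\leq C/n.
\]
At $\lambda=\infty$ the bound holds for every $i$. For $i\in\cH_{0}$, with probability at least $1-Cn^{-1/2}$, the truncated full sample has kurtosis at most $C$ for all $\lambda\geq a$.

(ii). If the noise is sub-Gaussian and the $\mu_{i}$ are bounded, then w.h.p.
\[
\max_{i\in\cH_{0}}\sup_{\lambda\geq a}|\hk_{i}(\lambda)-\kappa_{i}(\lambda)|\leq C\sqrt{L/n},
\]
and all $m$ truncated full samples have kurtosis at most $C$ for all $\lambda\geq a$.
\end{lemma}

\begin{proof}
Drop the index $i$ and denote the sample by $Y_{1},\ldots,Y_{k}$. Put
\[
u_{p}(h)=\ep Y^{p}I\{|Y|\leq h\},\qquad\hat u_{p}(h)=\frac1k\sum_{l}Y_{l}^{p}I\{|Y_{l}|\leq h\},
\]
and $\Delta=\max_{1\leq p\leq3}\sup_{h}|\hat u_{p}(h)-u_{p}(h)|$. After symmetrization, the sums are martingales in $h$ given the data. Doob's inequality therefore gives $\ep\Delta^{2}\leq C/n$.

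Let $\Omega$ be the event that the sample is spread, $|\hat u_{1}(\infty)|\leq1/4$ and $|\hat u_{2}(\infty)-1|\leq1/4$. By the inequality of Fuk and Nagaev (1971), an average of $k$ i.i.d.\ variables with bounded $q$th moment, $q\geq2$, deviates from its mean by a fixed amount with probability $O(k^{1-q})$. With $q=3$ we get $\pr(\Omega^{c})\leq Cn^{-2}$.

On $\Omega$, the cutoff $H=|\bar Y|+s\lambda$ satisfies $H\geq\lambda/2$ and $|H-\lambda|\leq C\lambda(\Delta+1/n)$. The density bound gives $|u_{p}'(h)|\leq2b/h$ for $p\leq3$. Hence $|\hat u_{p}(H)-u_{p}(\lambda)|\leq C(\Delta+1/n)$. Now
\begin{equation}\label{skew}
\hk(\lambda)=\frac{\hat u_{3}-3\hat u_{1}\hat u_{2}+2\hat u_{1}^{3}}{(\hat u_{2}-\hat u_{1}^{2})^{3/2}},\qquad\hat u_{p}=\hat u_{p}(H).
\end{equation}
On $\Omega$, $\hat u_{1}$ and $\hat u_{2}$ are bounded, and the denominator is bounded below by (\ref{var}). Its population counterpart is also bounded below. So
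\begin{equation}\label{det}
\sup_{\lambda\geq a}|\hk(\lambda)-\kappa(\lambda)|\leq C(\Delta+1/n)\quad\text{on }\Omega.
\end{equation}
A sample skewness is at most $\sqrt k$ in absolute value, so $\Omega^{c}$ contributes $O(1/n)$ to the expectation. This proves the first bound. At $\lambda=\infty$ it extends to all $i$ by shift invariance. For the kurtosis, use (\ref{var}) and $\pr(k^{-1}\sum Y_{l}^{4}>C)\leq Cn^{-1/2}$, which follows from the von Bahr--Esseen inequality with exponent $3/2$.

For (ii), w.h.p.\ all noise values are at most $B=C\sqrt L$ in absolute value. Let $W$ be the positive or negative part of $Y^{p}I\{|Y|\leq h\}$, with $p\leq3$ and $h\leq B$. Then $W\leq B(1+Y^{2})$. With $\theta=\sqrt{L/n}$ we have $\theta B\to0$, so $\ep e^{\pm\theta(W-\ep W)}\leq e^{C\theta^{2}}$. By Chernoff's bound, the average of $W$ is within $C\theta$ of its mean with probability at least $1-m^{-3}$.

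Take a union bound over the coordinates and over a grid of mesh $1/n$ in $[0,B]$. Since $W$ is monotone in $h$ and $\ep W$ is Lipschitz in $h$, the bound extends to all $h\leq B$. The population moments beyond $B$ are $O(1/m)$ if the constant in $B$ is large. Thus w.h.p.\ $\Delta\leq C\theta$ for all coordinates, and (\ref{det}) gives the first claim.

The same Chernoff bound, with $W=Y^{4}I\{|Y|\leq B\}\leq B^{2}Y^{2}$ and $\theta=L/n$, shows that w.h.p.\ all sample fourth moments are bounded. Since $\max_{i}|\bar Y_{i}|\to0$ in probability, (\ref{var}) applies to all coordinates and gives the second claim.
\end{proof}

Put $c_{ij}=\ep\hk_{ij}(\infty)$ and
\[
\rho_{i}(\lambda)=\sum_{j=0}^{1}\ep\big(\hk_{ij}(\lambda)-c_{i,1-j}\big)^{2}\leq8n,\qquad\rho(\lambda)=\frac1m\sum_{i=1}^{m}\rho_{i}(\lambda).
\]
The two halves are independent, so $\ep\,\mathrm{CV}(\lambda)-\rho(\lambda)$ does not depend on $\lambda$. The next lemma shows that very small levels have large risk.

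\begin{lemma}\label{le3}
For every $Q>0$ there is $a>0$, depending only on $Q$ and $b$, such that for large $n$ we have $\rho_{i}(\lambda)\geq Q/n$ for all $i\in\cH_{0}$ and $0<\lambda\leq a$.
\end{lemma}

\begin{proof}
Consider a null half sample of size $k$. It suffices to show that $k\ep(\hk(\lambda)-z)^{2}\to\infty$ along any sequence of laws in $\cP(b)$, real numbers $z$, and levels $\lambda\to0$.

Put $\delta=\lambda+k^{-1/2}$, and call an observation small if $|Y_{l}|\leq2\delta$. Let $\mathcal G$ be generated by the positions of the small observations and the values of the others. The number $\ell$ of small observations is w.h.p.\ of order $k\delta$. Thus $\ell\to\infty$ and $q:=\ell/k\to0$ in probability. Given $\mathcal G$, the small observations divided by $\delta$ are i.i.d.\ variables $U_{1},\ldots,U_{\ell}$ on $[-2,2]$, whose density lies between two positive constants.

The cutoff $H=|\bar Y|+s\lambda$ is a function of $\sum Y_{l}$ and $\sum Y_{l}^{2}$. Define $H_{0}$ by replacing these sums by their conditional means given $\mathcal G$. Since $s\to1$ in probability, Chebyshev's inequality gives
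\begin{equation}\label{H0}
|H-H_{0}|/\delta=O_{\pr}(\sqrt\ell/k).
\end{equation}
By the central limit theorem for $\bar Y$, $\pr(0.8\leq H/\delta\leq1.2)$ stays bounded away from zero. So the $\mathcal G$-measurable event $E=\{1/2\leq H_{0}/\delta\leq3/2\}$ has probability at least some $c_{0}>0$ for large $k$.

On $E$, w.h.p.\ only small observations survive truncation. With $A_{p}=\ell^{-1}\sum U_{l}^{p}I\{|U_{l}|\leq H/\delta\}$, formula (\ref{skew}) becomes
\[
\sqrt q\,\hk(\lambda)=\frac{A_{3}-3qA_{1}A_{2}+2q^{2}A_{1}^{3}}{(A_{2}-qA_{1}^{2})^{3/2}}.
\]
By (\ref{H0}) and the density bound, the number of $|U_{l}|$ between $H/\delta$ and $H_{0}/\delta$ is $O_{\pr}(q\sqrt\ell)$. Replacing $H$ by $H_{0}$ therefore changes each $A_{p}$ by $o_{\pr}(\ell^{-1/2})$.

After this replacement, $(A_{1},A_{2},A_{3})$ is, given $\mathcal G$, an average of bounded i.i.d.\ vectors. Their covariance matrix is uniformly positive definite, because the density is bounded below on $[-1/2,1/2]$ and $1,u,u^{2},u^{3}$ are linearly independent there. Near the mean vector, the fraction above has bounded first and second derivatives, and its derivative in $A_{3}$ is bounded below.

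By the delta method and the Berry--Esseen theorem, on $E$ the variable $\sqrt{q\ell}\,\hk(\lambda)=q\sqrt k\,\hk(\lambda)$ is conditionally asymptotically normal around a $\mathcal G$-measurable center. Its asymptotic variance lies between two positive constants. As $q\to0$, for every fixed $x$ we get
\[
\pr\big(E\cap\{\sqrt k\,|\hk(\lambda)-z|\leq x\}\big)\to0.
\]
Hence $\liminf k\ep(\hk(\lambda)-z)^{2}\geq c_{0}x^{2}$ for every $x$.
\end{proof}

\begin{lemma}\label{le4}
We have
\begin{equation}\label{oracle}
\rho(\hl)\leq\inf_{\lambda}\rho(\lambda)+o_{\pr}(1/n).
\end{equation}
Moreover, for some constants $a,C>0$, w.h.p.
\begin{equation}\label{bias}
\hl\geq a\qquad\text{and}\qquad\sum_{i\in\cH_{0}}\big(\kappa_{i}(\hl)-\kappa_{i}\big)^{2}\leq Cm/n.
\end{equation}
\end{lemma}

\begin{proof}
The function $\mathrm{CV}$ is an average of $m$ independent step functions with values in $[0,8n]$. Given the data, the vector of their values takes at most $mn+1$ different values as $\lambda$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums give
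\[
\ep\sup_{\lambda}|\mathrm{CV}(\lambda)-\ep\,\mathrm{CV}(\lambda)|\leq Cn\sqrt{\log(mn)/m}=o(1/n),
\]
since $m\geq n^{5}$. This proves (\ref{oracle}).

By Lemma \ref{le2}, $|c_{ij}-\kappa_{i}|\leq Cn^{-1/2}$ and $\rho(\infty)\leq C/n$. So $\rho(\hl)\leq C/n$ w.h.p. As $m_{0}\geq(1-\gamma)m$, Lemma \ref{le3} with a large $Q$ gives $\hl\geq a$ w.h.p. For $i\in\cH_{0}$ and all $\lambda\geq a$, Lemma \ref{le2} gives the deterministic inequality $(\kappa_{i}(\lambda)-\kappa_{i})^{2}\leq C\rho_{i}(\lambda)+C/n$. Sum over $i$ and put $\lambda=\hl$.
\end{proof}

For symmetric noise, truncation reduces the variance of the sample skewness and adds no bias. The last lemma shows that $\hl$ then stays bounded.

\begin{lemma}\label{le5}
Let $P\in\cP(b)$ be a fixed symmetric law with unbounded support and a finite moment of some order greater than six. There are $0<a<\lambda_{1}<A<\infty$, depending only on $P$, with the following property. Suppose all but $o(m)$ coordinates are nulls with law $P$, and the sum of $\rho_{i}(\lambda_{1})$ over the other coordinates is $o(m/n)$. Then $a\leq\hl\leq A$ w.h.p.
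\end{lemma}

\begin{proof}
Write $\rho_{P}$ for $\rho_{i}$ at a null coordinate with law $P$. For such a coordinate $c_{ij}=0$ and $u_{1}=u_{3}=0$.

Consider a half sample of size $k$ and levels $\lambda_{k}\to\lambda\in(0,\infty]$. Then $H\to\lambda$ in probability. For $p=1,3$, the process $\hat u_{p}(h)$ is a martingale in $h$ given the $|Y_{l}|$, so
\[
k\,\ep\sup_{h_{1}\leq h\leq h_{2}}|\hat u_{p}(h)-\hat u_{p}(h_{1})|^{2}\leq4\ep Y^{2p}I\{h_{1}<|Y|\leq h_{2}\}.
\]
Hence $\sqrt k\,(\hat u_{p}(H)-\hat u_{p}(\lambda))\to0$ in probability. By (\ref{skew}), $\sqrt k\,\hk(\lambda_{k})$ converges in law to $N(0,v(\lambda))$, where
\[
v=u_{6}/u_{2}^{3}-6u_{4}/u_{2}^{2}+9.
\]
Fatou's lemma gives $\liminf n\rho_{P}(\lambda_{n})\geq4v(\infty)$ for every sequence $\lambda_{n}\to\infty$.

For fixed finite $\lambda$ we have $n\rho_{P}(\lambda)\to4v(\lambda)$, because $k\hk(\lambda)^{2}$ is uniformly integrable. Indeed, on the event $\Omega$ of Lemma \ref{le2}, $H$ is bounded and $|\hk|\leq C(|\hat u_{1}(H)|+|\hat u_{3}(H)|)$. Doob's inequality then gives $\ep k^{2}\hk^{4}I_{\Omega}\leq C$. Off $\Omega$ we have $k\hk^{2}\leq k^{2}$, and the extra moment gives $\pr(\Omega^{c})=o(k^{-2})$.

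As $\lambda\to\infty$,
\[
v(\infty)-v(\lambda)=\ep Y^{6}I\{|Y|>\lambda\}\,(1+O(\lambda^{-2})).
\]
The support is unbounded, so $v(\lambda_{1})<v(\infty)$ for some finite $\lambda_{1}$. Together with Lemma \ref{le3}, this yields $a<\lambda_{1}<A$ and $c>0$ such that, for large $n$,
\[
\inf_{\lambda\notin[a,A]}\rho_{P}(\lambda)\geq\rho_{P}(\lambda_{1})+c/n.
\]
All $\rho_{i}$ are nonnegative. So the assumptions give the same inequality for $\rho$, with $c/2$ in place of $c$. Now apply (\ref{oracle}).
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

(i). Work on the event (\ref{bias}). Put $e_{i}=|\kappa_{i}(\hl)-\kappa_{i}|$ and $w_{i}(\tau)=\cosh(\kappa_{i}\tau)$. All sums and maxima below run over $\cH_{0}$.

Call $i$ good if, for all $\lambda\geq a$, its truncated sample has kurtosis at most $C$ and $|\hk_{i}(\lambda)-\kappa_{i}(\lambda)|\leq n^{-1/4}$. By Lemma \ref{le2}, each $i$ is bad with probability $O(n^{-1/2})$. The weight $w_{i}(\tau)$ changes by a bounded factor when $\tau$ moves by at most one. Therefore
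\begin{equation}\label{bad}
\ep\sup_{0\leq\tau\leq\tau_{m}+1}\frac{\sum_{i\ \mathrm{bad}}w_{i}(\tau)}{\sum_{i}w_{i}(\tau)}\leq C(1+\tau_{m})n^{-1/2}\to0.
\end{equation}

Let $M(t)\geq1$ and $\tau=\tau(t)$. Recall that $\tau_{m}=o(n^{1/4})$ and $\cosh(x+y)\geq e^{-|y|}\cosh x$. For good $i$, (\ref{md}) applied to the truncated empirical law gives
\[
\pr^{*}(|T^{*}_{1i}|\geq t)\geq(1-o(1))\,G(t)\,w_{i}(\tau)\,e^{-\tau e_{i}}.
\]
By the Cauchy--Schwarz inequality and (\ref{bias}),
\begin{equation}\label{cs}
\frac{\sum w_{i}(1-e^{-\tau e_{i}})}{\sum w_{i}}
\leq\tau\Big(\frac{\sum w_{i}e_{i}^{2}}{\sum w_{i}}\Big)^{1/2}
\leq C\Big(\frac{\tau^{2}\max w_{i}}{n\,m_{0}^{-1}\sum w_{i}}\Big)^{1/2}.
\end{equation}
For $|\kappa|\leq|\kappa'|$, the ratio $\cosh(\kappa\tau)/\cosh(\kappa'\tau)$ is nonincreasing in $\tau\geq0$. So the right side of (\ref{cs}) is nondecreasing in $\tau$. By (\ref{range}) it is at most $C(D_{m}/n)^{1/2}\to0$.

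Combining this with (\ref{bad}), we obtain
\[
M^{*}(t)\geq(1-o_{\pr}(1))\,G(t)\sum w_{i}(\tau)=(1-o_{\pr}(1))M(t)
\]
uniformly on $\{M\geq1\}$. Lemma \ref{le1}(i) completes the proof.

(ii). All $e_{i}$ are now equal, so (\ref{bias}) gives $e_{i}\leq Cn^{-1/2}$. By Lemma \ref{le2}(ii), w.h.p.\ $|\hk_{i}(\hl)-\kappa_{i}|\leq C\sqrt{L/n}$ for all nulls, and all truncated samples have bounded kurtosis. Note that $\tau_{m}\sqrt{L/n}\asymp L^{2}/n\to0$. By (\ref{md}), uniformly in $t\leq2\sqrt L$, the nulls contribute $(1+o(1))M(t)$ to $M^{*}(t)$. The other coordinates contribute at most $2m^{\eta}G(t)e^{C\tau_{m}}=o(M(t))$. Apply Lemma \ref{le1}(ii). \qed

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{co1}}

Let $a<\lambda_{1}<A$ be the constants of Lemma \ref{le5} for $P=N(0,1)$.

\medskip
\noindent\emph{The minority law.} For each $\beta\in[0,K]$ we construct a standardized law $Q_{\beta}$ with skewness $K$, whose truncation at any $\lambda\in[a,A]$ has skewness $K-\beta$.

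Let $g$ be a bounded density on $(-a,a)$, bounded below near zero, with mean zero, variance $w\leq1/2$ and skewness at least $K$. To obtain one, center and rescale the density proportional to $y^{-4}$ on a long interval $[1,y_{0}]$. Let $\tilde g$ be a bounded, compactly supported density that vanishes near zero and has mean zero, variance one and third moment $\tilde\kappa>0$. To obtain one, smooth and standardize the centered law on $\{-1,2\}$.

Fix a small $\varepsilon>0$, and put $\tilde w=1-(1-\varepsilon)w\in[1/2,1]$. The law $Q_{\beta}$ has two components.
\begin{itemize}
\item With probability $1-\varepsilon$, draw from the mixture of $g$ and its reflection that has skewness $(K-\beta)\sqrt{1-\varepsilon}$.
\item With probability $\varepsilon$, draw from a mixture of $\tilde g$ and its reflection, and multiply by $\sqrt{\tilde w/\varepsilon}$.
\end{itemize}
The mean is zero and the variance is one. The first component contributes a number in $[0,K]$ to the third moment. By the choice of mixture weights, the second can contribute any number of absolute value at most $\tilde w^{3/2}\varepsilon^{-1/2}\tilde\kappa$. Choose $\varepsilon$, independently of $\beta$, so small that this bound exceeds $K$ and the second component lies outside $[-A,A]$. Then choose the weights so that the third moment is $K$.

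Truncation at $\lambda\in[a,A]$ replaces exactly the second component by zero, which leaves skewness $K-\beta$. The laws $Q_{\beta}$ have a common bounded support. Together with $N(0,1)$, they lie in one class $\cP(b(K))$.

\medskip
\noindent\emph{The model.} We need $\beta\in(0,K]$ and $\pi\to0$ such that $\pi m\to\infty$ and
\begin{equation}\label{choice}
n\pi\beta^{2}\to0,\qquad\beta\tau_{m}\to\infty,\qquad\pi e^{K\tau_{m}}\to\infty.
\end{equation}
The hypothesis implies $\tau_{m}\to\infty$. We may therefore take
\[
\omega=\min(\tau_{m}^{2}e^{K\tau_{m}}/n,\ \tau_{m})^{1/4},\qquad\beta=\omega/\tau_{m},\qquad\pi=\tau_{m}^{2}/(n\omega^{3}).
\]
If $e^{K\tau_{m}}/n\to\infty$, we may instead take $\beta=K$ and $\pi=n^{-1}\min(e^{K\tau_{m}}/n,\,n)^{-1/2}$. The law $Q_{\beta}$ then does not depend on $n$.

Let $\lceil\pi m\rceil$ coordinates be nulls with law $Q_{\beta}$. Let $n$ coordinates be $N(4\sqrt{L/n},1)$, and let the rest be $N(0,1)$. Then (C) holds. By Lemma \ref{le2}(i), each minority coordinate has $\rho_{i}(\lambda_{1})\leq C(\beta^{2}+1/n)$. So the coordinates other than the Gaussian nulls have total risk at $\lambda_{1}$ at most
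\[
C\pi m(\beta^{2}+1/n)+8n^{2}=o(m/n).
\]
By Lemma \ref{le5}, w.h.p.\ $\hl\in[a,A]$. On this event $\kappa_{i}(\hl)$ equals $0$ for the Gaussian nulls and $K-\beta$ for the minority.

\medskip
\noindent\emph{The false discoveries.} Define $t_{*}$ by $mG(t_{*})=n$. Then $t_{*}^{2}=2L-O(\log n)$, so
\[
\tau(t_{*})=\tau_{m}+O\big(\sqrt{L/n}\,\log n\big)=\tau_{m}+o(1).
\]
By (\ref{md}),
\[
M(t_{*})\geq cn\pi e^{K\tau_{m}}.
\]
By Lemma \ref{le2}(ii), (\ref{md}) and $\tau_{m}\sqrt{L/n}\to0$, w.h.p.
\[
M^{*}(t_{*})\leq Cn\big(1+\pi e^{(K-\beta)\tau_{m}}\big)+n,
\]
where the last term bounds the contribution of the signals.

Now (\ref{choice}) gives $M(t_{*})/n\to\infty$ and $M^{*}(t_{*})=o_{\pr}(M(t_{*}))$. By Markov's inequality given the data, $m\hat G(t_{*})=o_{\pr}(M(t_{*}))$. By Chebyshev's inequality, $Z(t_{*})\geq M(t_{*})/2$ w.h.p. So w.h.p.\ at least $Z(t_{*})$ of the $p$-values are at most $\alpha Z(t_{*})/m$. It follows that $R\geq M(t_{*})/2$ w.h.p., and
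\[
\FDP_{CV}\geq1-n/R\to1\quad\text{in probability.}
\]
This proves Theorem \ref{th2}.

In case (i) of Corollary \ref{co1}, $D_{m}\leq\tau_{m}^{2}e^{K\tau_{m}}=o(n)$, so Theorem \ref{th1}(i) applies. In case (ii), $\tau_{m}^{2}e^{K\tau_{m}}/n\to\infty$, so Theorem \ref{th2} applies. \qed

\subsection{Proof of Theorem \ref{th3}}

In all three parts $m_{1}/m=o(n^{-2})$. Since $\rho_{i}\leq8n$, Lemma \ref{le5} gives $\hl\in[a,A]$ w.h.p. We work on this event.

\medskip
\noindent(i). Fix a small $\delta>0$. Call a coordinate irregular if an observation of absolute value greater than $n^{1/2-\delta}$ survives truncation at $A$. We claim that
\begin{equation}\label{irr}
\pr(i\text{ is irregular})\leq Cn^{2-3\nu/2+8\delta\nu}.
\end{equation}
The probability that four observations exceed $n^{1/2-2\delta}$ in absolute value is $O(n^{4-2\nu+8\delta\nu})$, which is within this bound. Suppose at most three do, and let $x_{\max}$ be the largest absolute value. The cutoff satisfies
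\[
|\bar X_{i}|+A\hat s_{ni}\leq C\Big(\frac1n\sum_{k}X_{ki}^{2}\Big)^{1/2}\leq C\big(n^{1/2-2\delta}+x_{\max}/\sqrt n\big).
\]
If $i$ is irregular, the cutoff exceeds $n^{1/2-\delta}$. Then $x_{\max}\geq cn^{1-\delta}$, and the largest observation is itself truncated. A second observation must therefore exceed $n^{1/2-\delta}$. Such a pair exists with probability $O(n^{2-\nu(1-\delta)-\nu(1/2-\delta)})$, which proves (\ref{irr}).

As $\xi<3\nu/2-2$, for small $\delta$ the number of irregular coordinates is $o_{\pr}(m_{1})$. By (\ref{var}), w.h.p.\ every other truncated sample has standardized third absolute moment at most $Cn^{1/2-\delta}$. By (\ref{md2}) and (\ref{md}), uniformly in $t\leq2\sqrt L$,
\[
M^{*}(t)=(1+o_{\pr}(1))\,mG(t)+o_{\pr}(m_{1}),\qquad M(t)=(1+o(1))\,mG(t).
\]
Here $d_{m}=m_{1}$, so Lemma \ref{le1}(ii) proves (i).

\medskip
\noindent(ii) and (iii). Put $p=n^{2-3\nu/2-3\delta\nu}$. In (ii), take $\delta>0$ so small that $mp/m_{1}\to\infty$. In (iii), take $\delta=0.6$, for which again $mp/m_{1}\to\infty$. By (\ref{md}) applied to the noise, and since all samples are spread, w.h.p.
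\begin{equation}\label{maxT}
\max_{i}|T_{i}|\leq2\sqrt L+2\sqrt n\max_{i}|\mu_{i}|=o(n^{\delta}).
\end{equation}

Call a null coordinate masked if its observations can be ordered so that
\[
n^{1+2\delta}<x_{1}\leq2n^{1+2\delta},\qquad n^{1/2+\delta}<x_{2}\leq2n^{1/2+\delta},\qquad\sum_{k\geq3}x_{k}^{2}\leq2n.
\]
The $n(n-1)$ choices of positions for $x_{1},x_{2}$ give disjoint events. By (\ref{tail}), a null coordinate is masked with probability at least $cp$. So w.h.p.\ there are at least $cmp$ masked coordinates.

A masked coordinate has $\hat s_{ni}\geq cn^{1/2+2\delta}$. As $\hl\geq a$, all of $x_{2},\ldots,x_{n}$ survive truncation. Let $z$ be the mean of $x_{3},\ldots,x_{n}$, so that $|z|\leq2$. Whether or not $x_{1}$ survives, the truncated sample has mean at least $z+n^{-1/2+\delta}-4/n$.

A resample avoids the first two positions with probability $(1-2/n)^{n}\to e^{-2}$. Given this, with probability at least $1/2$, its mean before centering is within $C/\sqrt n$ of $z$ and its standard deviation lies in $(0,C]$. Then $|T^{*}_{1i}|\geq cn^{\delta}$. Hence $M^{*}(cn^{\delta})\geq cmp$ w.h.p. Since $mp\to\infty$, Chebyshev's inequality gives $\hat G(cn^{\delta})\geq cp$ w.h.p.

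By (\ref{maxT}), w.h.p.\ every $p$-value is at least $cp$. On this event, $R>0$ implies $R\geq cmp$, and so $\FDP_{CV}\geq1-m_{1}/(cmp)=1-o(1)$. But all $\kappa_{i}$ vanish, so $D_{m}=\tau_{m}^{2}=o(n)$, and Theorem \ref{th1}(i) gives $\FDP_{CV}\leq\alpha+o_{\pr}(1)$. Therefore $\pr(R>0)\to0$.

\medskip
\noindent\emph{The ordinary bootstrap.} Replace $\hl$ by $\infty$. The proof of Theorem \ref{th1}(i) applies with $e_{i}=0$. In (i), call a coordinate irregular if some observation exceeds $n^{1/2-\delta}$ in absolute value. This has probability $O(n^{1-\nu/2+\delta\nu})$. In (ii), require only one observation in $(n^{1/2+\delta},2n^{1/2+\delta}]$, with the squares of the others summing to at most $2n$, and take $p=n^{1-\nu/2-\delta\nu}$. The rest of the argument is unchanged. \qed

\subsection{Proof of Proposition \ref{pr1}}

By Chebyshev's inequality, each block average is within a factor two of $\ep X_{i}^{2}$ with probability at least $3/4$. The median therefore fails to be within this factor with probability at most $e^{-c\sqrt n}=o(1/m)$. So w.h.p.\ all $\tilde\lambda_{ni}$ lie in an interval $[h_{-},h_{+}]$, where $h_{\pm}$ are deterministic and of order $(n/L)^{1/6}$.

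Consider the variables $X_{i}^{p}I\{|X_{i}|\leq h_{-}\}$ for $p\leq3$, and $W_{i}=|X_{i}|^{3}I\{h_{-}<|X_{i}|\leq h_{+}\}$. They are bounded by $C\sqrt{n/L}$ and have bounded variances. By Bernstein's inequality, w.h.p.\ all their sample averages are within $C\sqrt{L/n}$ of their means. By the sixth moment bound, these means are within $Ch_{-}^{-3}\leq C\sqrt{L/n}$ of $\ep X_{i}^{p}$ and $0$ respectively.

Moving the cutoff from $h_{-}$ to $\tilde\lambda_{ni}$ changes each of the first three sample moments by at most the average of $W_{i}$. Bernstein's inequality also shows that w.h.p.\ all the averages of $X_{i}^{4}I\{|X_{i}|\leq h_{+}\}$ are bounded.

Hence w.h.p.\ every truncated sample has bounded kurtosis and has skewness within $C\sqrt{L/n}$ of $\kappa_{i}$. This is the event $\hat{\boldsymbol F}$ in Section 6.3 of Liu and Shao (2014). Their proof of Theorem 3.1 conditions on the data, and uses nothing about the truncated samples except $\pr(\hat{\boldsymbol F})\to1$. Its conclusion follows. \qed

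\begin{thebibliography}{99}

\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem{CSZ} Chang, J., Shao, Q.-M. and Zhou, W.-X. (2016). Cram\'er-type moderate deviations for Studentized two-sample $U$-statistics with applications. \emph{Ann. Statist.} 44, 1931--1956.

\bibitem{DHJ} Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. \emph{J. Roy. Statist. Soc. B} 73, 283--301.

\bibitem{FHY} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.

\bibitem{FN} Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 643--660.

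\bibitem{Hall} Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. \emph{Ann. Statist.} 20, 675--694.

\bibitem{HD} \emph{High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums} (2026). arXiv:2612.33613.

\bibitem{JSW} Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31, 2167--2215.

\bibitem{LS} Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Ann. Statist.} 42, 2003--2025. arXiv:1310.4371.

\bibitem{NY} Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem{PC} Pearson, E. S. and Chandra Sekar, C. (1936). The efficiency of statistical tools and a criterion for the rejection of outlying observations. \emph{Biometrika} 28, 308--320.

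\bibitem{W05} Wang, Q. (2005). Limit theorems for self-normalized large deviation. \emph{Electron. J. Probab.} 10, 1260--1285.

\bibitem{W11} Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. \emph{J. Theoret. Probab.} 24, 307--329.

\bibitem{Wood} Wood, A. T. A. (2000). Bootstrap relative errors and sub-exponential distributions. \emph{Bernoulli} 6, 809--834.

\bibitem{ZRGL} Zou, C., Ren, H., Guo, X. and Li, R. (2020). A new procedure for controlling false discovery rate in large-scale $t$-tests. arXiv:2002.12548.

\end{thebibliography}

\end{document}
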